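# COUNTING THE MINIMAL PARETO H-EIGENVALUE INCLUSION INTERVALS OF SYMMETRIC TENSORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the Pareto H-eigenvalues of all symmetric tensors obtained from a given symmetric tensor by shrinking off-diagonal entries toward zero. They form the smallest inclusion set that can be deduced from symmetry, the diagonal, and upper bounds on the positive and negative parts. We describe this set exactly by a copositivity test, and we count its intervals. For matrices of dimension $n$, the largest possible number is $n$. For each fixed order $m\ge3$ and all sufficiently large $n$, it lies between $n^{mn/130}$ and $n^{4mn}$. It therefore eventually exceeds the number of Pareto H-eigenvalues of any single tensor. The same bounds hold for H-eigenvalues in even order $m\ge 4$ when the off-diagonal entries are bounded in modulus.

**Key words:** *Pareto H-eigenvalues, inclusion intervals, symmetric tensors, strict copositivity, connected components*

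**Mathematics Subject Classification:** *15A18, 15A69, 90C33*

## 1 Introduction

Throughout, $\mathcal A=(a_{i_1\cdots i_m})\in\mathbb R^{[m,n]}$ is a real symmetric tensor of order $m\ge2$ and dimension $n$. We write $a_i=a_{i\cdots i}$ and

$$(\mathcal Ax^{m-1})_i=\sum_{i_2,\dots,i_m}a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m},\qquad \mathcal Ax^m=x^\top\mathcal Ax^{m-1},\qquad x^{[m-1]}=(x_i^{m-1})_i .$$

A real number $\lambda$ is a Pareto H-eigenvalue of $\mathcal A$ [10, 16] if some $x\ne0$ satisfies

$$0\le x\perp(\lambda x^{[m-1]}-\mathcal Ax^{m-1})\ge0 .$$

The set $\sigma(\mathcal A)$ of these numbers has at most $nm^{n-1}$ elements [10].

Since $x\ge0$, the positive part $[\mathcal A]_+$ and the negative part $[\mathcal A]_-$ can be estimated separately. In this way Xu and Huang [20] obtained inclusion sets $\Phi^S(\mathcal A)\cap\Psi(\mathcal A)$ for $\sigma(\mathcal A)$, where $S$ is a set of indices. Wang, Wang and Hou [19] gave further sets $M^S(\mathcal A)$ and $Q(\mathcal A)$, and applied them to copositivity. For matrices, see He *et al.* [5] and Sasaki *et al.* [13].

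In [19], symmetry is assumed for the applications but plays no part in the intervals. This suggests a question: *what is the best inclusion set based on the positive and negative parts once symmetry is used, and how many intervals does it have?* To make it precise, put

$$\Omega(\mathcal A)=\{\mathcal C\text{ symmetric}:\ c_{i\cdots i}=a_i\ \ \forall i,\ \ [\mathcal C]_+\le[\mathcal A]_+,\ \ [\mathcal C]_-\le[\mathcal A]_-\},$$

$$\Gamma(\mathcal A)=\bigcup_{\mathcal C\in\Omega(\mathcal A)}\sigma(\mathcal C).$$

Call an inclusion rule $\mathcal A\mapsto K(\mathcal A)\supseteq\sigma(\mathcal A)$ *monotone* if $K(\mathcal C)\subseteq K(\mathcal A)$ for all $\mathcal C\in\Omega(\mathcal A)$. Then $\Gamma$ is the smallest monotone rule. In particular, $\Gamma(\mathcal A)$ lies in $\Phi^S(\mathcal A)\cap\Psi(\mathcal A)\cap M^S(\mathcal A)$ for every $S$. The rule $Q$ is not monotone, and we claim no general comparison with it.

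The model for this definition is Varga's minimal Geršgorin set [18]. Its tensor version, due to Li and Li [9], uses neither signs nor symmetry, and it also contains $\Gamma(\mathcal A)$. For a symmetric interval matrix, the eigenvalue set is a union of at most $n$ intervals; see Hladík *et al.* [7]. For symmetric interval tensors of even order, Ye and Song [22] recently determined the two extreme H-eigenvalues. We know of no earlier count of the gaps between the extremes for tensors.

Let $\kappa_m(n)$ be the largest number of connected components of $\Gamma(\mathcal A)$ over symmetric $\mathcal A\in\mathbb R^{[m,n]}$. Each component is a closed interval, possibly a point. We prove that $\kappa_2(n)=n$, whereas for each fixed $m\ge3$ and all sufficiently large $n$,

$$n^{mn/130}\le\kappa_m(n)\le n^{4mn}.$$

This growth needs both symmetry and order at least three: if nonsymmetric $\mathcal C$ are admitted, there are again at most $n$ intervals.

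Section 2 collects notation and tools. Section 3 characterizes $\Gamma(\mathcal A)$ and computes an example. Section 4 proves the bounds on $\kappa_m(n)$.

## 2 Preliminary

Write $[t]_+=\max\{t,0\}$. Let $E$ be the set of nonnegative integer vectors $\alpha=(\alpha_1,\dots,\alpha_n)$ with $\sum_i\alpha_i=m$ and at least two nonzero entries. A symmetric tensor is determined by its form, which we write as

$$\mathcal Ax^m=\sum_ia_ix_i^m+m\sum_{\alpha\in E}c_\alpha x^\alpha .$$

The members of $\Omega(\mathcal A)$ arise by replacing $c_\alpha$ with $t_\alpha c_\alpha$, where $t\in[0,1]^E$.

A tensor $\mathcal B$ is *strictly copositive* if $\mathcal Bx^m>0$ on $\mathbb R^n_+\setminus\{0\}$. The first lemma is known from the theory of M-tensors [3], and we include its short proof.

**Lemma 2.1.** *A symmetric tensor $\mathcal B$ with nonpositive off-diagonal entries is strictly copositive if and only if $\mathcal Bw^{m-1}>0$ for some $w>0$.*

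*Proof.* Suppose $\mathcal B$ is strictly copositive, and let $w$ minimize $\mathcal Bx^m$ on the standard simplex. Differentiating toward the $i$th vertex gives $(\mathcal Bw^{m-1})_i\ge\mathcal Bw^m>0$. The sign condition then forces $w_i>0$.

Conversely, the AM–GM inequality, applied to the numbers $x_i/w_i$ in each off-diagonal term, gives

$$\mathcal Bx^m\ge\sum_i(x_i/w_i)^m\,w_i(\mathcal Bw^{m-1})_i\qquad(x\ge0).\qquad\square$$

**Lemma 2.2** ([15], [4]).

*(i) Let $Z,Y$ be nonempty compact convex subsets of Euclidean spaces. If $\psi(z,y)$ is continuous, convex in $z$ and concave in $y$, then $\min_Z\max_Y\psi=\max_Y\min_Z\psi$.*

*(ii) If concave functions $\psi_1,\dots,\psi_K$ on $\mathbb R^p$ are nowhere all positive, then $\sum_kz_k\psi_k\le0$ on $\mathbb R^p$ for some $z\in\mathbb R^K_+\setminus\{0\}$.*

**Lemma 2.3** (Theorem 2 of [12]). *The zero set in $\mathbb R^p$ of a polynomial of degree at most $k$, where $k\ge1$, has at most $k(2k-1)^{p-1}$ connected components.*

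**Lemma 2.4.** *Let $B$ be a positive integer and $u,v\in[0,B]$. Put $s=(u+v)/2$, $r=(u-v)/2$ and*

$$H(u,v)=v+\sum_{j=1}^{B-1}\big([u-j]_++[v-j]_+\big).$$

*Then $H(u,v)\ge uv=s^2-r^2$, with equality if and only if $r=\operatorname{dist}(s,\mathbb Z)$.*

*Proof.* We have $H(u,v)=\int_0^u\lfloor t\rfloor\,dt+\int_0^v\lceil t\rceil\,dt$. By Young's inequality, $H(u,v)\ge uv$, with equality exactly on the graph of $\lfloor\cdot\rfloor$ with its jumps filled in. This staircase consists of the points where $0\le u-v\le1$ and $u$ or $v$ is an integer. Since $u=s+r$ and $v=s-r$, that is the stated condition. □

## 3 Minimal Pareto H-Eigenvalue Inclusion Intervals

For $\lambda\in\mathbb R$ and $y\in\mathbb R^n$, let $\mathcal B(\lambda,y)$ be the symmetric tensor with diagonal entries $y_i(\lambda-a_i)$ and off-diagonal entries

$$-\Big[a_{i_1\cdots i_m}\frac{y_{i_1}+\dots+y_{i_m}}m\Big]_+ .$$

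Its form is

$$P_{\lambda,y}(x)=\sum_iy_i(\lambda-a_i)x_i^m-\sum_{\alpha\in E}\big[c_\alpha\langle\alpha,y\rangle\big]_+x^\alpha. \tag{3.1}$$

To obtain it, multiply the $i$th slice of $\lambda\mathcal I-\mathcal A$ by $y_i$, where $\mathcal I$ is the unit tensor. Then symmetrize and delete the positive off-diagonal entries. These last two operations are those of [19, Remark 4.5 and Lemma 2.6].

**Theorem 3.1.** *For symmetric $\mathcal A\in\mathbb R^{[m,n]}$ and $\lambda\in\mathbb R$, the following are equivalent.*

*(i) $\lambda\notin\Gamma(\mathcal A)$.*

*(ii) For each $x\in\mathbb R^n_+\setminus\{0\}$ there is $y\in\mathbb R^n$ with $P_{\lambda,y}(x)>0$.*

*(iii) $\mathcal B(\lambda,y)$ is strictly copositive for some $y\in\mathbb R^n$.*

*(iv) $\mathcal B(\lambda,y)w^{m-1}>0$ for some $y\in\mathbb R^n$ and $w>0$.*

Eliminating interval parameters, as in (ii), is familiar for symmetric linear systems [6]. The hidden convexity of forms with nonpositive mixed coefficients, which gives (iii), is also used in [8, 14].

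*Proof.* If $\mathcal C\in\Omega(\mathcal A)$ corresponds to $t\in[0,1]^E$, set

$$F_i(x,t)=x_i\big(\lambda x^{[m-1]}-\mathcal Cx^{m-1}\big)_i=(\lambda-a_i)x_i^m-\sum_{\alpha\in E}\alpha_it_\alpha c_\alpha x^\alpha .$$

We first show that

$$\lambda\in\Gamma(\mathcal A)\iff F(x,t)=0\ \text{ for some }x\in\mathbb R^n_+\setminus\{0\},\ t\in[0,1]^E. \tag{3.2}$$

A Pareto H-eigenpair gives $F=0$ by complementarity. Conversely, suppose $F(x,t)=0$, and reset $t_\alpha=0$ whenever $x^\alpha=0$. This leaves $F(x,t)$ unchanged and removes every off-diagonal entry having an index $i$ with $x_i=0$. The resulting tensor satisfies $\mathcal Cx^{m-1}=\lambda x^{[m-1]}$, which proves (3.2).

For fixed $x\ge0$, the set $F(x,[0,1]^E)$ is compact and convex, and

$$P_{\lambda,y}(x)=\min_{t\in[0,1]^E}\langle y,F(x,t)\rangle. \tag{3.3}$$

The separation theorem now shows that (i) and (ii) are equivalent.

Assume (ii). For $z$ in the standard simplex and $y\in[-1,1]^n$, put $\psi(z,y)=P_{\lambda,y}(z_1^{1/m},\dots,z_n^{1/m})$. This function is continuous, and it is concave in $y$. It is convex in $z$, because each $z^{\alpha/m}$ is a weighted geometric mean. By (ii), homogeneity in $y$ and compactness, $\min_z\max_y\psi>0$. Lemma 2.2(i) gives a single $y$ with $\psi(\cdot,y)>0$, which is (iii).

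Clearly (iii) implies (ii), and (iii) is equivalent to (iv) by Lemma 2.1. □

**Remark 3.2.** By (3.2), a given $\lambda$ belongs to $\Gamma(\mathcal A)$ exactly when the convex system

$$z\ge0,\quad\sum_iz_i=1,\quad0\le u_\alpha\le z^{\alpha/m}\ \ (\alpha\in E),\quad(\lambda-a_i)z_i=\sum_\alpha\alpha_ic_\alpha u_\alpha\ \ (1\le i\le n)$$

is feasible. It has $O(n^m)$ variables and requires no choice of $S$. The proof also shows that $\Gamma(\mathcal A)$ is unchanged under the opposite sign convention for Pareto H-eigenvalues, used in [16].

For matrices the multiplier can be written down. The mechanism is the nonsingularity of quasidefinite matrices [17].

**Corollary 3.3.** *Let $m=2$, and split the symmetric matrix $A=D+A^+-A^-$ into its diagonal and its positive and negative off-diagonal parts. Suppose $\lambda$ is not a diagonal entry, and put $S=\{i:a_i<\lambda\}$. Then $\lambda\notin\Gamma(A)$ if and only if*

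$$\lambda_{\max}\big((D+A^+)_{SS}\big)<\lambda<\lambda_{\min}\big((D-A^-)_{\bar S\bar S}\big),$$

*where a condition on an empty block is omitted. Consequently $\kappa_2(n)=n$.*

*Proof.* Take $y=1$ on $S$ and $y=-1$ on its complement $\bar S$. Then $\mathcal B(\lambda,y)$ is block diagonal, and it is positive definite when both inequalities hold.

If the first inequality fails, then $\lambda=\lambda_{\max}((D+tA^+)_{SS})$ for some $t\in(0,1]$. A nonnegative Perron vector, extended by zeros, shows that $\lambda\in\Gamma(A)$. The second inequality is treated in the same way.

Every $a_i$ lies in $\Gamma(A)$, and each component of $\mathbb R\setminus\{a_1,\dots,a_n\}$ meets $\mathbb R\setminus\Gamma(A)$ in at most one interval. Hence $\kappa_2(n)\le n$. A diagonal matrix with distinct diagonal entries attains this bound. □

**Remark 3.4.** Let $\widehat\Gamma(\mathcal A)$ be defined like $\Gamma(\mathcal A)$, but with nonsymmetric $\mathcal C$ admitted. It has at most $n$ components in every order.

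To see this, let $\lambda$ range over a component $J$ of $\mathbb R\setminus\{a_1,\dots,a_n\}$. Let $\mathcal N$ have zero diagonal and off-diagonal entries $[a_{ii_2\cdots i_m}/(\lambda-a_i)]_+$. Rows can now be shrunk independently, so $\lambda\in\widehat\Gamma(\mathcal A)$ exactly when $\mathcal Nx^{m-1}\ge x^{[m-1]}$ for some nonzero $x\ge0$. By Perron–Frobenius theory [2], this fails exactly when $\mathcal Nw^{m-1}<w^{[m-1]}$ for some $w>0$. After division by $w_i^{m-1}$, these inequalities are convex in $(\lambda,\log w)$. Thus $J\setminus\widehat\Gamma(\mathcal A)$ is an interval, and the count in Corollary 3.3 applies.

For symmetric tensors, the bound $n$ already fails when $m=3$ and $n=2$.

**Example 3.5.** Let $\mathcal Ax^3=(x_2-x_1)^3$. Put $\theta=(\sqrt5-1)/2$, and let $\mu\approx1.5943$ be the real root of $(\mu+1)^2(\mu-1)=4$. We claim that

$$\Gamma(\mathcal A)=[-\mu,-\theta]\cup\{0\}\cup[\theta,\mu].$$

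The equations in (3.2) are

$$(\lambda+1)x_1^3=2sx_1^2x_2-tx_1x_2^2,\qquad(\lambda-1)x_2^3=sx_1^2x_2-2tx_1x_2^2,\qquad s,t\in[0,1].$$

Interchanging $x_1,x_2$ and $s,t$ changes the sign of $\lambda$, so we may take $\lambda\ge0$. There are solutions in the following cases.

- For $\lambda=0$, take $x=(1,1)$ and $s=t=1$.
- For $\theta\le\lambda<1$, take $x=((1+\lambda)^{-1/3},(1-\lambda)^{-1/3})$, $s=1/(x_1^2x_2)$ and $t=1/(x_1x_2^2)$.
- For $1\le\lambda\le\mu$, take $4s^3=(\lambda+1)^2(\lambda-1)$, $t=0$ and $x=(2s,\lambda+1)$.

The multipliers $y=(2,-1)$ and $y=(1,1)$ give the forms

$$2(1+\lambda)x_1^3+(1-\lambda)x_2^3-3x_1^2x_2,\qquad(\lambda+1)x_1^3+(\lambda-1)x_2^3-3x_1^2x_2 .$$

By AM–GM, the first is strictly copositive for $0<\lambda<\theta$, and the second for $\lambda>\mu$. This proves the claim.

For comparison, the sets of [19] are $Q(\mathcal A)=[-1-\sqrt5,1+\sqrt5]$ and $M^S(\mathcal A)=[-1-\sqrt6,1+\sqrt6]$.

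## 4 Counting the Inclusion Intervals

To produce many intervals, we make the search for $y$ in Theorem 3.1 reproduce a prescribed system of piecewise linear inequalities. The building block extends Example 3.5 to every order $m\ge3$:

$$g(u,v)=(m-2)(v^m-u^m)+m(u^{m-1}v-uv^{m-1}).$$

Let $G_y(u,v)$ denote the form (3.1) for the tensor of $g$, with $\lambda=0$.

**Lemma 4.1.** *Let $m\ge3$ and $u,v\ge0$.*

*(i) $G_y(u,u)\le0$ for every $y\in\mathbb R^2$.*

*(ii) If $y=(p,-q)$ with $0<p\le q\le(m-1)p$, then $G_y(u,v)\ge0$, with equality if and only if $u=v$.*

*Proof.* The gradient of $g$ vanishes at $(u,u)$, so (i) follows from (3.3).

For (ii), put $\beta=(m-1)p-q\ge0$ and $\gamma=(m-1)q-p>0$. Then

$$\begin{aligned}G_y(u,v)&=(m-2)(pu^m+qv^m)-\beta u^{m-1}v-\gamma uv^{m-1}\\&=\frac\beta m\big((m-1)u^m+v^m-mu^{m-1}v\big)+\frac\gamma m\big(u^m+(m-1)v^m-muv^{m-1}\big),\end{aligned}$$

and AM–GM applies to both terms. □

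**Definition 4.2.** A function on $\mathbb R\times\mathbb R^\ell$ is *admissible with support* $V\subseteq\{1,\dots,\ell\}$ if it has the form

$$\phi(\lambda,\xi)=\lambda L(\xi)-L'(\xi)-\sum_{j\in V}\ \sum_{T\subseteq V,\ |T|=m-1}\gamma_{j,T}\Big[\xi_j-\sum_{i\in T}\xi_i\Big]_+ ,$$

where $\gamma_{j,T}\ge0$ and $L,L'$ are affine functions of $(\xi_i)_{i\in V}$.

The dimension in the next lemma does not depend on the number of terms $[\,\cdot\,]_+$. This is what allows more than exponential growth.

**Lemma 4.3.** *Let $m\ge3$, $\ell\ge1$, $B>0$, and let $\Lambda\subset\mathbb R$ be finite. Let $\phi_1,\dots,\phi_K$ be admissible with supports $V_1,\dots,V_K$. There is a symmetric tensor $\mathcal A$ of order $m$ and dimension*

$$18\ell+\sum_{k=1}^K(4|V_k|+5)$$

*such that, for every $\lambda\in\Lambda$,*

$$\lambda\notin\Gamma(\mathcal A)\iff\text{some }\xi\in[0,B]^\ell\text{ satisfies }\phi_k(\lambda,\xi)\ge0\text{ for all }k.$$

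*Proof.* Call $\lambda\in\Lambda$ *feasible* if the right-hand condition holds. After rescaling $\xi$, we may assume $B=1$. Append the $2\ell$ functions $\xi_i$ and $1-\xi_i$ to the list, each with support $\{i\}$. From now on $k$ runs over the enlarged list.

*Homogenization.* For infeasible $\lambda$, the function $\min_k\phi_k(\lambda,\cdot)$ is continuous and negative on $\mathbb R^\ell$, and it tends to $-\infty$ at infinity. Choose $\eta>0$ so that it stays below $-\eta$ for every infeasible $\lambda\in\Lambda$.

Let $\widehat L_k,\widehat L'_k$ be the linear forms in $(h,\xi)$ that equal $L_k$ and $L'_k-\eta$ at $h=1$. Use them in place of $L_k,L_k'$ to define $\widehat\phi_k(\lambda,h,\xi)$. This function is concave in $(h,\xi)$, and

$$\widehat\phi_k(\lambda,h,\xi)=h\big(\phi_k(\lambda,\xi/h)+\eta\big)\qquad(h>0).$$

The two functions arising from $\xi_1$ and $1-\xi_1$ have sum $(1+2\eta)h$, so they can both be positive only if $h>0$. We conclude:

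(a) If $\lambda$ is feasible, some $\xi\in[0,1]^\ell$ makes all $\widehat\phi_k(\lambda,1,\xi)$ positive.

(b) If $\lambda$ is infeasible, no $(h,\xi)$ makes all $\widehat\phi_k(\lambda,h,\xi)$ positive.

*The index set.* Introduce an extra variable $\xi_0$, on which no $\widehat\phi_k$ depends, and put $V_k^0=V_k\cup\{0\}$. The index set is the disjoint union of the blocks

$$I_k=\{o_k\}\cup\{p_{ki}^\varepsilon,\ q_{ki}^\varepsilon:\ i\in V_k^0,\ \varepsilon=\pm1\}.$$

Since $|I_k|=4|V_k|+5$, the dimension is as stated. Define a vector $y(h,\xi)$ by

$$y_{o_k}=h,\qquad y_{p_{ki}^\varepsilon}=h+\xi_i,\qquad y_{q_{ki}^\varepsilon}=-(m-1)h-\xi_i. \tag{4.1}$$

The linear forms $y_\nu(h,\xi)$, $\nu\in I_k$, span all linear forms in $h$ and $(\xi_i)_{i\in V_k^0}$. Summing the identities $(m-2)y_{o_k}+y_{p_{ki}^\varepsilon}+y_{q_{ki}^\varepsilon}=0$ gives a relation among them with all coefficients positive. By adding a large multiple of this relation, we find $\omega_\nu>0$ and $e_\nu\in\mathbb R$ with

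$$\widehat L_k=\sum_{\nu\in I_k}\omega_\nu y_\nu(h,\xi),\qquad\widehat L'_k=\sum_{\nu\in I_k}e_\nu y_\nu(h,\xi). \tag{4.2}$$

Let $\mathcal P$ be the set of all pairs

$$(o_k,q_{k0}^+),\qquad(p_{ki}^\varepsilon,q_{k0}^+),\qquad(p_{ki}^\varepsilon,q_{ki}^\varepsilon).$$

These pairs are the edges of a graph whose connected components are the blocks $I_k$.

*The tensor.* Put $X_\nu=\omega_\nu^{-1/m}x_\nu$. For $R>0$, define $\mathcal A_Rx^m=f_1+Rf_2+Rf_3$, where

$$\begin{aligned}
f_1&=\sum_\nu e_\nu X_\nu^m-m\sum_k\sum_{j,T}\gamma^{(k)}_{j,T}\,X_{q_{kj}^+}\prod_{i\in T}X_{p_{ki}^+},\\
f_2&=\sum_{(\mu,\nu)\in\mathcal P}g(X_\mu,X_\nu),\\
f_3&=m\sum_{r,k,l}\ \sum_{i\in V_k^0\cap V_l^0}\ \sum_{\varepsilon,\delta=\pm1}\varepsilon\delta\,X_{o_r}^{m-2}X_{p_{ki}^\varepsilon}X_{q_{li}^\delta}.
\end{aligned}$$

Here $r,k,l$ run over all blocks, and $\gamma^{(k)}_{j,T}$ are the coefficients of $\phi_k$.

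No mixed monomial occurs twice. Those in $f_2$ involve two indices. Those in $f_1$ involve $m\ge3$ indices, none of them an $o_r$. Those in $f_3$ involve three indices, one of them an $o_r$. Hence, for arbitrary $y$, the form (3.1) of $\mathcal A_R$ is

$$P_{\lambda,y}(x)=P_1+RP_2-RP_3,$$

where

$$\begin{aligned}
P_1&=\sum_\nu y_\nu(\lambda\omega_\nu-e_\nu)X_\nu^m-\sum_k\sum_{j,T}\gamma^{(k)}_{j,T}\Big[-y_{q_{kj}^+}-\sum_{i\in T}y_{p_{ki}^+}\Big]_+X_{q_{kj}^+}\prod_{i\in T}X_{p_{ki}^+},\\
P_2&=\sum_{(\mu,\nu)\in\mathcal P}G_{(y_\mu,y_\nu)}(X_\mu,X_\nu),\\
P_3&=\sum_{r,k,l,i,\varepsilon,\delta}\Big[\varepsilon\delta\big((m-2)y_{o_r}+y_{p_{ki}^\varepsilon}+y_{q_{li}^\delta}\big)\Big]_+X_{o_r}^{m-2}X_{p_{ki}^\varepsilon}X_{q_{li}^\delta}.
\end{aligned}$$

For $z\ge0$, let $X(z)$ be the vector equal to $z_k^{1/m}$ on $I_k$. By (4.1) and (4.2),

$$P_1=\sum_kz_k\widehat\phi_k(\lambda,h,\xi)\qquad\text{when }y=y(h,\xi)\text{ and }X=X(z). \tag{4.3}$$

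Since $\Lambda$ is finite, it suffices to prove the equivalence for each $\lambda\in\Lambda$ and all sufficiently large $R$.

**Case I: $\lambda$ is feasible.** Take $\xi$ as in (a), set $\xi_0=0$, and fix $y=y(1,\xi)$. Then $P_3=0$ for all $X$. On each pair in $\mathcal P$, the multiplier is $(1+t,-(m-1))$ or $(1+t,-(m-1+t))$ for some $t\in[0,1]$, so Lemma 4.1(ii) applies. Thus $P_2\ge0$ for $X\ge0$, with equality only at the vectors $X(z)$. At every nonzero such vector, $P_1>0$ by (4.3).

It follows that $P_2$ has a positive lower bound on the compact subset of the standard simplex where $P_1\le0$. So $P_1+RP_2>0$ on the whole simplex for large $R$. By Theorem 3.1, $\lambda\notin\Gamma(\mathcal A_R)$.

**Case II: $\lambda$ is infeasible.** By (b) and Lemma 2.2(ii), there is a nonzero $z\ge0$ with $\sum_kz_k\widehat\phi_k(\lambda,h,\xi)\le0$ for all $(h,\xi)$. Fix $X=X(z)$ and let $y$ vary. Lemma 4.1(i) gives $P_2\le0$ for all $y$.

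Put $J=\{k:z_k>0\}$ and $I=\bigcup_{k\in J}I_k$. The functions $P_1,P_3$ depend only on the coordinates of $y$ in $I$, so we regard them as functions on $\mathbb R^I$. Let $Y\subseteq\mathbb R^I$ be the subspace of restrictions of the vectors $y(h,\xi)$. By (4.3), $P_1\le0$ on $Y$. The function $P_3$ is nonnegative and is invariant under translation by $Y$.

We claim that $P_3$ vanishes only on $Y$. Suppose $P_3(y)=0$, and take $r,k,l\in J$ and $i\in V_k^0\cap V_l^0$. The four numbers

$$\varepsilon\delta\big((m-2)y_{o_r}+y_{p_{ki}^\varepsilon}+y_{q_{li}^\delta}\big),\qquad\varepsilon,\delta=\pm1,$$

are nonpositive and have sum zero, so they all vanish. Taking $i=0$ and varying $r$ shows that the $y_{o_r}$ have a common value $h$. Varying $(k,\varepsilon)$ shows that $y_{p_{ki}^\varepsilon}$ depends only on $i$; call it $h+\xi_i$. Then $y_{q_{li}^\delta}=-(m-1)h-\xi_i$, so $y\in Y$.

Write $y=y'+y''$ with $y'\in Y$ and $y''\perp Y$. Since $P_1$ is Lipschitz, and $P_3$ is continuous and positively homogeneous, there are $C,c>0$, independent of $y$ and $R$, with

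$$P_1(y)\le C\|y''\|,\qquad P_3(y)=P_3(y'')\ge c\|y''\|.$$

For $R\ge C/c$ we obtain $P_{\lambda,y}(x)\le0$ for every $y$. Condition (ii) of Theorem 3.1 fails, so $\lambda\in\Gamma(\mathcal A_R)$. □

It remains to find a short system that is solvable only on a very fine grid. We use repeated folding, an idea from the approximation of the disc by Ben-Tal and Nemirovski [1] and of the parabola by Yarotsky [21]. Folds with many teeth appear in Lu *et al.* [11].

**Theorem 4.4.** *Let $m\ge3$. For all integers $b,d\ge2$ and $n\ge86d+40(m-1)b+45$,*

$$\kappa_m(n)\ge b^{(m-1)d}. \tag{4.4}$$

*Moreover, there is $n_0(m)$ such that*

$$n^{mn/130}\le\kappa_m(n)\le n^{4mn}\qquad\text{for all }n\ge n_0(m). \tag{4.5}$$

*Proof. Lower bound.* Put $B=b^{m-1}$. We use the $\ell=1+(m-1)b+2d$ variables

$$\tau,\qquad\tau_{i,e}\quad(1\le i\le m-1,\ 0\le e\le b-1),\qquad u_k,v_k\quad(1\le k\le d),$$

all in $[0,B]$. Abbreviate $s_k=(u_k+v_k)/2$ and $r_k=(u_k-v_k)/2$. For an integer $1\le j<B$ with base-$b$ expansion $j=\sum_{i=1}^{m-1}e_ib^{i-1}$, abbreviate $t_j=\sum_{i=1}^{m-1}\tau_{i,e_i}$. Consider the system

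$$\tau=\lambda,\qquad\tau_{i,e}=e\,b^{i-1}, \tag{4.6}$$

$$s_{k+1}=Br_k\quad(1\le k<d),\qquad r_d=0, \tag{4.7}$$

$$\lambda(2s_1-\tau)-\sum_{k=1}^dB^{2-2k}\Big(v_k+\sum_{j=1}^{B-1}\big([u_k-t_j]_++[v_k-t_j]_+\big)\Big)\ge0. \tag{4.8}$$

We claim that, for $\lambda\in[0,B]$, it is solvable if and only if $\lambda\in B^{1-d}\mathbb Z$.

Equations (4.6) give $t_j=j$. Under (4.7), the sum $\sum_kB^{2-2k}(s_k^2-r_k^2)$ telescopes to $s_1^2$. Hence (4.8) becomes

$$(\lambda-s_1)^2+\sum_{k=1}^dB^{2-2k}\big(H(u_k,v_k)-u_kv_k\big)\le0 .$$

By Lemma 2.4, this holds exactly when $s_1=\lambda$ and $r_k=\operatorname{dist}(s_k,\mathbb Z)$ for all $k$. Together with $s_{k+1}=Br_k$, these conditions determine all variables. The values lie in $[0,B]$, because $s_k\in[0,B]$ and $u_k,v_k\in[\lfloor s_k\rfloor,\lceil s_k\rceil]$.

The remaining condition $r_d=0$ says that $s_d\in\mathbb Z$. For $k<d$, we have $s_{k+1}\in B^{k+1-d}\mathbb Z$ if and only if $s_k\in B^{k-d}\mathbb Z$. This proves the claim.

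Write each equation as two inequalities. All the resulting functions are admissible. Their supports have size $1$ in (4.6), at most $4$ in (4.7), and $\ell$ in (4.8). Apply Lemma 4.3 with $\Lambda=[0,B]\cap\frac12B^{1-d}\mathbb Z$. The tensor $\mathcal A$ obtained has dimension at most

$$18\ell+18\big(1+(m-1)b\big)+42d+(4\ell+5)=86d+40(m-1)b+45 .$$

The set $\Gamma(\mathcal A)$ avoids the $B^d+1$ points of $[0,B]\cap B^{1-d}\mathbb Z$ and contains the midpoints between consecutive ones. It therefore has at least $B^d$ components. Adding an index with diagonal entry $a_1$ and zero off-diagonal entries leaves $\Gamma(\mathcal A)$ unchanged. This proves (4.4).

Now take $b=\lfloor n/\log n\rfloor$ and the largest permitted $d$. For fixed $m$,

$$\log\kappa_m(n)\ge\Big(\frac{m-1}{86}-o(1)\Big)n\log n .$$

Since $(m-1)/86\ge m/129$, the lower bound in (4.5) follows.

*Upper bound.* By Theorem 3.1, $\mathbb R\setminus\Gamma(\mathcal A)$ is the projection to the $\lambda$-axis of the open set

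$$W=\{(\lambda,y,w)\in\mathbb R^{2n+1}:\ w>0,\ \mathcal B(\lambda,y)w^{m-1}>0\}.$$

Because $W$ is open, the projection is unchanged if we require $\langle\alpha,y\rangle\ne0$ for all $\alpha\in E$. The hyperplanes $\langle\alpha,y\rangle=0$ cut $\mathbb R^n$ into at most $(|E|+1)^n$ open chambers.

Over one chamber, each $(\mathcal B(\lambda,y)w^{m-1})_i$ agrees with a polynomial of degree at most $m+1$. The corresponding part of $W$ is defined by strict sign conditions on these $n$ polynomials, the $n$ variables $w_i$, and the $|E|$ forms $\langle\alpha,y\rangle$. It is thus a union of components of $\{\Pi\ne0\}$, where $\Pi$ is the product of all these polynomials.

The set $\{\Pi\ne0\}$ is homeomorphic to the hypersurface $\{t\Pi=1\}\subset\mathbb R^{2n+2}$, whose degree is at most $k=|E|+(m+2)n+1$. By Lemma 2.3, $\mathbb R\setminus\Gamma(\mathcal A)$ has at most

$$(|E|+1)^n\,k(2k-1)^{2n+1}\le(2k)^{3n+2}$$

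components. The nonempty compact set $\Gamma(\mathcal A)$ has one fewer. Finally, $|E|\sim n^m/m!$, so $2k\le n^m$ for large $n$. This gives the upper bound in (4.5). □

**Remark 4.5.** For the tensors that give the lower bound in (4.5), at most $n$ of the intervals contain a diagonal entry. The spectrum of any single member of $\Omega(\mathcal A)$ meets at most $nm^{n-1}$ of them, a fraction that tends to zero. Nevertheless, no monotone rule can omit any of them.

The theorem also limits what the choice of $S$ can achieve. Suppose an S-type rule gives polynomially many intervals for each $S$, as those of [19, 20] do. Its intersection over all $S$ then has at most $2^n\operatorname{poly}(n)$ intervals. For fixed $m\ge3$ and large $n$, it cannot equal $\Gamma(\mathcal A)$ for all symmetric $\mathcal A$.

The argument extends to H-eigenvalues, that is, to real $\lambda$ with $\mathcal Cx^{m-1}=\lambda x^{[m-1]}$ for some real $x\ne0$.

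**Corollary 4.6.** *Let $m\ge4$ be even. Let $\Gamma_H(\mathcal A)$ be the set of H-eigenvalues of all real symmetric $\mathcal C$ that have the diagonal of $\mathcal A$ and satisfy $|\mathcal C|\le|\mathcal A|$ entrywise. The largest number of components of $\Gamma_H(\mathcal A)$, over symmetric $\mathcal A\in\mathbb R^{[m,n]}$, satisfies the bounds (4.4) and (4.5).*

*Proof.* Since $m$ is even, changing the signs of variables preserves this class of tensors and their H-eigenvalues. We may therefore restrict to nonnegative eigenvectors, and (3.2) holds for $\Gamma_H$ with $t\in[-1,1]^E$. The proof of Theorem 3.1 then applies with $|\cdot|$ in place of $[\,\cdot\,]_+$.

Lemma 4.1 is unchanged, because $\beta,\gamma\ge0$. In Lemma 4.3, the modified $P_3$ has the same zeros. The class of admissible functions is also the same, because $[t]_+=(t+|t|)/2$. The proof of Theorem 4.4 now carries over. □

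## 5 Conclusion

For a symmetric tensor, the smallest monotone Pareto H-eigenvalue inclusion set is described pointwise by a convex problem. Its largest possible number of intervals is $n$ for matrices. For each fixed order $m\ge3$ and large $n$, that number is $n^{\Theta(mn)}$, with absolute constants in the exponent. We have not optimized these constants, and we do not know whether $\log\kappa_m(n)/(n\log n)$ converges.

## References

[1] A. Ben-Tal and A. Nemirovski, On polyhedral approximations of the second-order cone, *Math. Oper. Res.* 26 (2001) 193–205.

[2] K.C. Chang, K. Pearson and T. Zhang, Perron–Frobenius theorem for nonnegative tensors, *Commun. Math. Sci.* 6 (2008) 507–520.

[3] W. Ding, L. Qi and Y. Wei, M-tensors and nonsingular M-tensors, *Linear Algebra Appl.* 439 (2013) 3264–3278.

[4] K. Fan, I. Glicksberg and A.J. Hoffman, Systems of inequalities involving convex functions, *Proc. Amer. Math. Soc.* 8 (1957) 617–622.

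[5] J. He, Y. Liu and X. Shen, Localization sets for Pareto eigenvalues with applications, *Appl. Math. Lett.* (2023).

[6] M. Hladík, Description of symmetric and skew-symmetric solution set, *SIAM J. Matrix Anal. Appl.* 30 (2008) 509–521.

[7] M. Hladík, D. Daney and E. Tsigaridas, Characterizing and approximating eigenvalue sets of symmetric interval matrices, arXiv:1102.4180.

[8] S. Hu, G. Li and L. Qi, A tensor analogy of Yuan's theorem of the alternative and polynomial optimization with sign structure, *J. Optim. Theory Appl.* 168 (2016) 446–474.

[9] C. Li and Y. Li, Minimal Geršgorin tensor eigenvalue inclusion set and its numerical approximation, arXiv:1506.01471.

[10] C. Ling, H. He and L. Qi, On the cone eigenvalue complementarity problem for higher-order tensors, *Comput. Optim. Appl.* 63 (2016) 143–168.

[11] J. Lu, Z. Shen, H. Yang and S. Zhang, Deep network approximation for smooth functions, *SIAM J. Math. Anal.* 53 (2021) 5465–5506.

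[12] J. Milnor, On the Betti numbers of real varieties, *Proc. Amer. Math. Soc.* 15 (1964) 275–280.

[13] A. Sasaki, S. Demassey and V. Sessa, Localization of complementarity eigenvalues, arXiv:2601.15789.

[14] X. Shi and L.F. Zuluaga, A new characterization of symmetric $H^+$-tensors and $M$-tensors, arXiv:2008.08206.

[15] M. Sion, On general minimax theorems, *Pacific J. Math.* 8 (1958) 171–176.

[16] Y. Song and L. Qi, Eigenvalue analysis of constrained minimization problem for homogeneous polynomial, *J. Global Optim.* 64 (2016) 563–575.

[17] R.J. Vanderbei, Symmetric quasidefinite matrices, *SIAM J. Optim.* 5 (1995) 100–113.

[18] R.S. Varga, Minimal Gerschgorin sets, *Pacific J. Math.* 15 (1965) 719–729.

[19] G. Wang, C. Wang and Q. Hou, Pareto H-eigenvalue inclusion intervals for tensor eigenvalue complementarity problems, *Pac. J. Optim.* 19 (2023) 489–505.

[20] Y. Xu and Z.-H. Huang, Pareto eigenvalue inclusion intervals for tensors, *J. Ind. Manag. Optim.* 19 (2023) 2123–2139.

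[21] D. Yarotsky, Error bounds for approximations with deep ReLU networks, *Neural Networks* 94 (2017) 103–114.

[22] L. Ye and Y. Song, Bounds of eigenvalues of interval tensors, arXiv:2612.06625.
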